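\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}

\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\ip[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\frk}{frk}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Greedy Optimization on General Atomic Sets:\\ Linear Rates at Fixed Sparsity and Order-Free Tensor Bounds}
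\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a restricted strongly concave, smooth function over linear combinations of $r$ atoms. Zhang stated a linear rate for the greedy algorithm on any atomic set, governed by a sparse atomic condition number. We show that this number has to be replaced by a compatibility constant $\Psi_{2r}$. We then prove a linear rate for a restarted forward-backward scheme on every atomic set. The scheme never holds more than $r+O(\kappa\Psi_{2r}^2)$ atoms, whatever the accuracy, where $\kappa$ is the restricted condition number. Secondly, we bound the compatibility constant for complex rank-one tensors. If every flattening of a tensor has rank at most $r$, then its nuclear norm is at most $r^{O(\log\min\{r,N\})}$ times its Frobenius norm, where $N$ is the sum of the dimensions. This gives $\Psi_r\le \exp(O(\log^2 r))$ for every order $d$, in place of the standard bound $r^{(d-1)/2}$. The determinant attains the flattening-rank inequality up to the constant in the exponent. The resulting greedy guarantees depend on neither order nor dimension, and they extend to symmetric tensors and Gaussian Gabor dictionaries.
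\end{abstract}

\section{Background and Definitions}

A vector with few nonzero entries, a matrix of small rank and a tensor of small rank are all short sums of simple pieces. Greedy algorithms build such sums one piece at a time, so the size of the answer is always under control. The question is how many pieces they need in order to compete with the best short sum. For vectors and matrices the answer does not involve the ambient dimension. For tensors the standard answer is exponential in the order, and for a general family of pieces it depends on the geometry of the family.

Let $\mathcal H$ be a real Hilbert space. An \emph{atomic set} is a set $\A=-\A$ of unit vectors of $\mathcal H$. We write $\Sigma_s$ for the set of linear combinations of at most $s$ atoms. A complex space is treated as a real one by taking the real part of its inner product. Our problem is
\[
(P)\qquad g^*:=\sup_{x\in\Sigma_r} f(x)-f(0),
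\]
where $f$ is differentiable. The supremum need not be attained.

\begin{definition}[Restricted Strong Concavity and Smoothness \cite{NRWY}]
The function $f$ is $(\mu,L)$-conditioned at level $s$, where $0<\mu\le L$, if for all $x,y\in\Sigma_s$
\[
-\frac L2\norm{y-x}^2\le f(y)-f(x)-\ip{\nabla f(x),y-x}\le-\frac\mu2\norm{y-x}^2 .
\]
We put $\kappa=L/\mu$.
\end{definition}

For a set $U$ of at most $s$ atoms, let $x_U$ maximize $f$ on $\Span U$, and let $g(U)=f(x_U)-f(0)$.

Extending work of Elenberg et al.\ \cite{EKDN} on the standard basis, Zhang \cite[Theorem 2.4]{Z} states that $t$ greedy steps with oracle precision $\beta$ give
\begin{equation}\label{eq:Z}
g(U_t)\ge\left(1-\exp(-\beta\,\theta_{2r}^2\,\sigma_{2r}\,t)\right)g^*
\end{equation}
on every atomic set. Here $\sigma_{2r}$ is a restricted version of $1/\kappa$, and $\theta_{2r}$ is the sparse atomic condition number, recalled in Section~\ref{sec:general}. A ratio of $1-\varepsilon$ thus costs about $\kappa\theta_{2r}^{-2}\log(1/\varepsilon)$ atoms. For the standard basis, Axiotis and Sviridenko \cite{AS21,AS22} later removed the logarithm and obtained $O(\kappa r)$ atoms. For matrices they obtained rank $O(r(\kappa+\log(1/\varepsilon)))$. They point out that their analysis does not carry over automatically to general atomic sets \cite[Section 3.3]{AS22}.

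Our first aim is a linear rate on every atomic set with no logarithm in the sparsity (Theorem~\ref{thm:foba}). This calls for a correction as well as an improvement, because \eqref{eq:Z} is false as stated (Proposition~\ref{prop:counter}). We replace $1/\theta_{2r}$ by a constant $\Psi_{2r}$ that agrees with it in the familiar examples, and we add a backward step that prunes a vector to $r$ atoms.

Our second aim, and the main technical contribution, is to bound $\Psi_r$ for rank-one tensors of order $d$. Linear rates for tensor matching pursuit are known with constants that depend on the dimensions \cite{YMS}. The standard bound in terms of the rank is $\Psi_r\le r^{(d-1)/2}$. It follows by applying \cite[Lemma 5.1]{Hu}, whose proof is the same over $\C$, to the core of the tensor; see also \cite{FL}. The analogous comparison of rank and atomic norm has been studied for stabilizer states \cite{SL}. We prove that $\Psi_r\le r^{O(\log r)}$ over $\C$ for all $d$, and we need only the ranks of the flattenings (Theorem~\ref{thm:tensor}).

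For oracles of fixed precision, the two theorems give a ratio of $1-\varepsilon$ with
\begin{itemize}
\item $r+O(\kappa\Psi_{2r}^2)$ atoms on any atomic set, adding one atom per forward step;
\item $O(\kappa r)$ atoms on any atomic set, if a forward step may select $2r$ atoms jointly;
\item $\kappa\,(2r)^{O(\log 2r)}$ atoms for complex tensors of any order, adding one atom per forward step.
\end{itemize}
In each case $\varepsilon$ affects only the number of steps, through a factor $\log(1/\varepsilon)$.

\section{Atomic Set Properties and Greedy Guarantees}\label{sec:general}

For $y\in\mathcal H$, put
\[
\norm y_{(s)}:=\sup\{\ip{y,v}: v\in\Sigma_s,\ \norm v\le1\}.
\]
In particular, $\norm y_{(1)}$ is the dual atomic norm.

\begin{definition}[Sparse Compatibility Constant]
$\Psi_s$ is the least constant such that $\norm y_{(s)}\le\Psi_s\norm y_{(1)}$ for all $y\in\mathcal H$.
\end{definition}

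In finite dimension, duality shows that $\Psi_s$ is the supremum over $\Sigma_s$ of the ratio of atomic norm to Euclidean norm. It is therefore the subspace compatibility constant of \cite{NRWY}, maximized over spans of $s$ atoms.

The number used in \cite{Z} is $\theta_s=\inf\{\norm y_{(1)}:y\in\Sigma_s,\ \norm y=1\}$. So $1/\theta_s$ is the best constant in the same inequality when $y$ is restricted to $\Sigma_s$, and $1/\theta_s\le\Psi_s$. A greedy algorithm applies the inequality to a gradient, which need not be sparse. The next statement, proved in Appendix~\ref{app:counter}, shows that the difference matters.

\begin{proposition}\label{prop:counter}
Let $r=2$, $t\ge1$ and $\eta>0$. There are a finite atomic set with $\theta_4\ge1/4$ and a quadratic $f$ with $\mu=L=1$ for which the greedy algorithm of \cite{Z}, with either of its exact oracles, has $g(U_t)\le\eta g^*$ and $g^*>0$.
\end{proposition}

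The constant $\Psi_r$ cannot be avoided in a bound on the gain of one step. For $f(x)=\ip{y,x}-\norm x^2/2$ we have $g^*=\norm y_{(r)}^2/2$, while the best gain from one atom is $\norm y_{(1)}^2/2$. The worst-case ratio of the two is exactly $\Psi_r^{-2}$.

Table~\ref{tab} lists upper bounds, written with
\[
\Lambda(s):=2\,s^{144\ln(81s)} .
\]
The first five are the reciprocals of the values of $\theta_s$ tabulated in \cite{Z}. The last four come from Theorem~\ref{thm:tensor}. The derivations are in Appendix~\ref{app:table}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Atomic set (normalized)} & \textbf{Bound on} $\Psi_s$\\ \hline
Standard basis & $\sqrt s$\\ \hline
Rank-one matrices & $\sqrt s$\\ \hline
Disjoint group-sparse atoms & $\sqrt s$\\ \hline
Sign vectors in $\R^n$ & $\sqrt n$\\ \hline
$n\times n$ orthogonal matrices & $\sqrt n$\\ \hline
Complex rank-one tensors of any order & $\Lambda(s)$\\ \hline
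Complex symmetric rank-one tensors of any order & $\Lambda(s)$\\ \hline
Real parts of complex rank-one tensors & $\Lambda(2s)$\\ \hline
Gaussian Gabor atoms in $L^2(\R^n)$, any $n$ & $\Lambda(s)$\\ \hline
\end{tabular}
\caption{Sparse Compatibility Constants}\label{tab}
\end{table}

\subsection{Forward Steps}

\begin{definition}[Forward Step]
A $(b,\rho)$-forward step, where $\rho>0$, replaces a set of atoms $U$ by a set $U'\supseteq U$ with $\abs{U'}\le\abs U+b$ and
\[
g(U')-g(U)\ge\frac{\rho}{2L}\norm{\nabla f(x_U)}_{(2r)}^2 .
\]
\end{definition}

By smoothness, a line search from $x_U$ along a unit vector $v\in\Span U'$ gains at least $\ip{\nabla f(x_U),v}^2/(2L)$. For $0<\beta\le1$ this gives three examples, of which the first two are the oracles of \cite{Z}.
\begin{itemize}
\item \texttt{OMPSel} adds an atom $v$ with $\ip{\nabla f(x_U),v}\ge\beta\norm{\nabla f(x_U)}_{(1)}$. Here $b=1$ and $\rho=\beta^2/\Psi_{2r}^2$.
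\item \texttt{PureGreedy} adds an atom whose gain is at least $\beta$ times the best possible. The same $b$ and $\rho$ are valid.
\item Block selection adds the atoms of a unit vector $v\in\Sigma_{2r}$ with $\ip{\nabla f(x_U),v}\ge\beta\norm{\nabla f(x_U)}_{(2r)}$. Here $b=2r$ and $\rho=\beta^2$.
\end{itemize}

The next lemma is the usual $1/t$ analysis of fully corrective greedy methods \cite{SSZ,Tem}, except that we keep the strong concavity term.

\begin{lemma}\label{lem:forward}
Let $U_0\subseteq\dots\subseteq U_n$ be produced by $(b,\rho)$-forward steps, and let $f$ be $(\mu,L)$-conditioned at level $\max\{r,\abs{U_n}\}$. Let $z\in\Sigma_r\cap\Span U_0$ and $x^*\in\Sigma_r$. Put
\[
x_t=x_{U_t},\qquad \Delta_t=f(x^*)-f(x_t),\qquad C=2L\norm{x^*-z}^2/\rho .
\]
If $\Delta_n>0$, then $\Delta_t\le C/t$ for $1\le t\le n$, and for $0\le t<n$
\begin{equation}\label{eq:gain}
\left(\Delta_t+\frac\mu2\norm{x_t-x^*}^2\right)^2\le C(\Delta_t-\Delta_{t+1}).
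\end{equation}
\end{lemma}

\textit{Proof:} The $\Delta_t$ are nonincreasing, so all are positive. In particular $z\ne x^*$ and $C>0$. The gradient at $x_t$ is orthogonal to $\Span U_t$, which contains $x_t$ and $z$. Since $x^*-z\in\Sigma_{2r}$,
\begin{align*}
\Delta_t+\frac\mu2\norm{x_t-x^*}^2&\le\ip{\nabla f(x_t),x^*-x_t}\\
&=\ip{\nabla f(x_t),x^*-z}\le\norm{\nabla f(x_t)}_{(2r)}\norm{x^*-z}.
\end{align*}
Squaring and using the definition of a forward step gives \eqref{eq:gain}. It follows that
\[
\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^2}\ge\frac1C ,
\]
and summing gives $\Delta_t\le C/t$. \done

Call $x^*\in\Sigma_r$ \emph{scaled} if it maximizes $f$ on $\R x^*$. The value $g^*$ is unchanged if the supremum is taken over scaled points. For a scaled point $\ip{\nabla f(x^*),x^*}=0$, so strong concavity gives
\begin{equation}\label{eq:scaled}
\frac\mu2\norm{x^*}^2\le f(x^*)-f(0).
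\end{equation}
Taking $U_0=\emptyset$ and $z=0$ in Lemma~\ref{lem:forward}, we see that the plain greedy algorithm satisfies
\begin{equation}\label{eq:plain}
g(U_t)\ge\left(1-\frac{4\kappa\Psi_{2r}^2}{\beta^2t}\right)g^* .
\end{equation}

\subsection{A Restarted Forward-Backward Scheme}

Inequality \eqref{eq:gain} also locates $x^*$. As long as the algorithm has not overtaken $x^*$, a step of small gain can occur only near $x^*$. We therefore prune the iterate at the step of smallest gain and restart from the result.

Fix $\alpha\ge1$. For $z\in\Sigma_r$, the oracle \texttt{Prune}$(x,z)$ returns a point $z'\in\Sigma_r$, together with at most $r$ atoms whose span contains it, such that
\begin{equation}\label{eq:prune}
\norm{z'-x}\le\alpha\dist(x,\Sigma_r)+\tfrac18\norm{x-z}.
\end{equation}
Such a point always exists, even for $\alpha=1$ and when $\Sigma_r$ is not closed. The oracle does not involve $f$. For vectors it can be hard thresholding, and for matrices a truncated SVD. Approximate projections of this kind are used in \cite{HIS}, and restarts from a sparsified iterate are used for sparse recovery in \cite{JKT}.

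\begin{algorithm}
\caption{RestartedFoBa$(\A,f,r,q,J)$}
\begin{algorithmic}[1]
\State $z\gets0$, $Z\gets\emptyset$
\For{$j=1,\dots,J$}
\State $U_0\gets Z$
\State Take $2q$ forward steps, producing $U_1,\dots,U_{2q}$, and record $U_{2q}$
\State Choose $\tau\in\{0,\dots,2q-1\}$ minimizing $g(U_{\tau+1})-g(U_\tau)$
\State $(z,Z)\gets\texttt{Prune}(x_{U_\tau},z)$
\EndFor
\State \Return the recorded set $U$ with the largest $g(U)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear Rate at Fixed Sparsity]\label{thm:foba}
Let $\A$ be any atomic set, and use $(b,\rho)$-forward steps. Let $q$ be an integer such that $f$ is $(\mu,L)$-conditioned at level $r+2bq$ and $q\ge144\alpha^2\kappa/\rho$. Then every active set of RestartedFoBa has at most $r+2bq$ atoms. After $t=2qJ$ forward steps, the output satisfies
\[
g(U)\ge\left(1-2^{-t/q}\right)g^* .
\]
\end{theorem}

\textit{Proof of Theorem~\ref{thm:foba}:} The bound on the number of atoms holds by construction. Fix a scaled $x^*\in\Sigma_r$. It suffices to show that $g(U)\ge(1-4^{-J})(f(x^*)-f(0))$. This is clear if some phase ends with value at least $f(x^*)$. So assume that $\Delta_{2q}>0$ in every phase, in the notation of Lemma~\ref{lem:forward}.

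Consider a phase that starts from $z$, and let $R=\norm{x^*-z}$. By the choice of $q$,
\begin{equation}\label{eq:Cq}
\frac Cq=\frac{2LR^2}{\rho q}\le\frac{\mu R^2}{72\alpha^2}.
\end{equation}
The last $q$ gains of the phase sum to $\Delta_q-\Delta_{2q}\le C/q$. Hence the smallest gain is at most $C/q^2$. By \eqref{eq:gain} we get $\frac\mu2\norm{x_\tau-x^*}^2\le C/q$, and so $\norm{x_\tau-x^*}\le R/(6\alpha)$. By \eqref{eq:prune} and the triangle inequality, the next starting point satisfies
\[
\norm{z'-x^*}\le\left(1+\alpha+\frac18\right)\frac R{6\alpha}+\frac R8\le\frac{23}{48}R\le\frac R2 .
\]
Therefore $R\le2^{-(J-1)}\norm{x^*}$ in phase $J$. In that phase, Lemma~\ref{lem:forward}, \eqref{eq:Cq} and \eqref{eq:scaled} give
\[
\Delta_{2q}\le\frac C{2q}\le\frac{\mu R^2}{144}\le4^{-J}\left(f(x^*)-f(0)\right).
\]
\done

The corollaries below follow by substituting the values of $b$ and $\rho$. In both, $f$ is assumed to be conditioned at the level required by Theorem~\ref{thm:foba}, and $0<\varepsilon\le1/2$.

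\begin{corollary}[Arbitrary Atomic Sets]
With \texttt{OMPSel} or \texttt{PureGreedy}, the ratio $1-\varepsilon$ is reached in $O(\log(1/\varepsilon))$ phases using $r+O(\alpha^2\beta^{-2}\kappa\Psi_{2r}^2)$ atoms. With block selection, $O(\alpha^2\beta^{-2}\kappa r)$ atoms suffice, with no condition on $\A$.
\end{corollary}

\begin{corollary}[Low-Rank Tensor Optimization]
Let $\A$ be one of the last four atomic sets in Table~\ref{tab}, and use \texttt{OMPSel} or \texttt{PureGreedy}. Then Theorem~\ref{thm:foba} holds with
\[
q=\alpha^2\beta^{-2}\kappa\,(2r)^{O(\log2r)} .
\]
The ratio $1-\varepsilon$ is reached with $r+2q$ atoms in $O(q\log(1/\varepsilon))$ forward steps. All implied constants are absolute.
\end{corollary}

For these four sets, \eqref{eq:plain} also shows that the unmodified greedy algorithm reaches $1-\varepsilon$ within $\beta^{-2}\kappa\,(2r)^{O(\log2r)}/\varepsilon$ steps, provided $f$ is conditioned at that level.

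\section{Rank-One Tensors of Arbitrary Order}

Let $V=\C^{n_1}\otimes\dots\otimes\C^{n_d}$, with Frobenius norm $\norm\cdot$, and let $N=n_1+\dots+n_d$. A \emph{unit product} is a tensor $x=x_1\otimes\dots\otimes x_d$, given together with unit factors $x_i$. The nuclear norm $\norm T_*$ is the least value of $\sum_ap_a$ over finite decompositions $T=\sum_ap_ax^a$ into unit products with $p_a\ge0$. For a complex linear functional $G$ on $V$, the dual norm $\norm G_\sigma$ is the maximum of $\abs{G(x)}$ over unit products \cite{FL}.

For $S\subseteq[d]$, the flattening $T_S$ is $T$ viewed as a matrix, with rows indexed by the modes in $S$ and columns by the remaining modes. We put
\[
\frk T:=\max_{S\subseteq[d]}\rank T_S .
\]
This is at most the rank of $T$, and even at most its border rank. It does not increase under operators of the form $M_1\otimes\dots\otimes M_d$.

\begin{theorem}[Order-Free Nuclear Norm Bound]\label{thm:tensor}
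Let $r\ge1$ and $m=\min\{r,N\}$. Every $T\in V$ with $\frk T\le r$ satisfies
\[
\norm T_*\le2\,r^{144\ln(81m)}\norm T .
\]
\end{theorem}

For a unit product $y$ and $0<\lambda\le1$, define the contraction toward $y$ by
\[
D_{y,\lambda}:=\bigotimes_{i=1}^d\big(y_iy_i^*+\lambda(I-y_iy_i^*)\big).
\]
It can shrink a tensor by as much as $\lambda^d$. We will show that for a fixed $\lambda<1$ and a well chosen $y$, it shrinks the nuclear norm of $T$ by at most a fixed power of $r$. Since it does not raise $\frk$, it can be applied repeatedly. After $O(\log m)$ rounds, the nuclear norm of what remains is easy to bound.

\subsection{Split Functionals}

For unit products $x,y$, let $x_Sy_{S^c}$ denote the product with factor $x_i$ for $i\in S$ and $y_i$ otherwise. A functional is \emph{split along} $S$ if it is the tensor product of a functional on the modes in $S$ and one on the modes in $S^c$. For $S=\emptyset$ or $S=[d]$ this is no restriction. The symbol $\E_S$ denotes the uniform average over all $2^d$ subsets.

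Given $G$, define a functional by its values on products:
\[
G^S_{x,y}(v):=G(v_Sy_{S^c})\,G(x_Sv_{S^c}).
\]
It is split along $S$, and $\|G^S_{x,y}\|_\sigma\le\norm G_\sigma^2$. It is a column of the flattened $G$ times a row, as in skeleton approximation \cite{GTZ}.

\begin{lemma}\label{lem:cross}
Let $T=\sum_ap_ax^a$ be a convex combination of unit products, and suppose that $\rank T_S\le r$. Then every functional $G$ satisfies
\[
\sum_{a,b}p_ap_b\abs{G^S_{x^a,x^b}(T)}^2\ge\frac{\abs{G(T)}^4}{r^3}.
\]
\end{lemma}

\textit{Proof:} Consider the square matrix $K_{ab}=\sqrt{p_ap_b}\,G(x^a_Sx^b_{S^c})$. We have $\tr K=G(T)$ and
\[
(K^2)_{ab}=\sqrt{p_ap_b}\sum_cp_c\,G(x^a_Sx^c_{S^c})\,G(x^c_Sx^b_{S^c})=\sqrt{p_ap_b}\,G^S_{x^a,x^b}(T).
\]
So the left side of the lemma is $\norm{K^2}_F^2$.

Let $X$ have columns $\sqrt{p_a}\bigotimes_{i\in S}x_i^a$, and let $Y$ have columns $\sqrt{p_a}\bigotimes_{i\notin S}x_i^a$. Let $\Gamma$ be the matrix of $G$ as a bilinear form across $S$. Then $K=X^\top\Gamma Y$ and $T_S=XY^\top$. The nonzero eigenvalues of $K$, with multiplicity, are those of $\Gamma YX^\top=\Gamma T_S^\top$. There are at most $r$ of them, say $\zeta_j$. Schur's inequality and H\"older's inequality give
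\[
\norm{K^2}_F^2\ge\sum_j\abs{\zeta_j}^4\ge r^{-3}\Big|\sum_j\zeta_j\Big|^4=r^{-3}\abs{G(T)}^4 .
\]
\done

The next lemma says that an average of split functionals is small on typical hybrids of two distant products. Its proof uses the fourth-moment identity behind the product test of Harrow and Montanaro \cite{HM}.

\begin{lemma}\label{lem:average}
For each $S\subseteq[d]$, let $F^S$ be split along $S$ with $\|F^S\|_\sigma\le1$. Put $H=\E_SF^S$ and $\lambda_0=\sqrt{15/16}$. Then for all unit products $v,y$,
\[
\E_R\abs{H(v_Ry_{R^c})}^2\le\norm{D_{y,\lambda_0}v}^2 .
\]
\end{lemma}

\textit{Proof:} Define tensors in $(\C^2)^{\otimes d}$, with entries indexed by subsets $R\subseteq[d]$, by
\[
u(R)=2^{-d/2}H(v_Ry_{R^c}),\qquad w^S(R)=2^{-d/2}F^S(v_Ry_{R^c}).
\]
The quantity to be bounded is $\norm u^2$, and $u=\E_Sw^S$. Each $w^S$ has norm at most $1$, and its flattening along $S$ has rank at most one. Hence $|\langle u,w^S\rangle|\le\norm{u_S}_{\rm op}$, and
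\begin{equation}\label{eq:u}
\norm u^2\le\E_S\norm{u_S}_{\rm op}\le\left(\E_S\tr\big[(u_Su_S^*)^2\big]\right)^{1/4}.
\end{equation}

Let $\xi_{i,1},\xi_{i,2}$, for $i\in[d]$, be independent standard complex Gaussians. Put $h_i=(\xi_{i,1}v_i+\xi_{i,2}y_i)/\sqrt2$ and
\[
Z:=H(h_1\otimes\dots\otimes h_d)=\sum_Ru(R)\prod_{i\in R}\xi_{i,1}\prod_{i\notin R}\xi_{i,2}.
\]
In each mode, $\E\,\xi_a\xi_b\bar\xi_c\bar\xi_e=\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}$. Expand $\E\abs Z^4$, and let $S$ be the set of modes in which the second pairing is chosen. This gives
\[
\E\abs Z^4=\sum_{S\subseteq[d]}\tr\big[(u_Su_S^*)^2\big].
\]
On the other hand $\norm H_\sigma\le1$, so $\abs Z\le\prod_i\norm{h_i}$. Let $c_i=\abs{\ip{v_i,y_i}}$, and let $Q_i$ be the Gram matrix of $v_i/\sqrt2$ and $y_i/\sqrt2$. The same moment formula gives
\[
\E\norm{h_i}^4=(\tr Q_i)^2+\tr(Q_i^2)=\frac{3+c_i^2}2 .
\]
Therefore $\E_S\tr[(u_Su_S^*)^2]\le\prod_i(3+c_i^2)/4$. By \eqref{eq:u},
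\[
\norm u^2\le\prod_i\left(1-\frac{1-c_i^2}4\right)^{1/4}\le\prod_i\left(1-\frac{1-c_i^2}{16}\right)=\norm{D_{y,\lambda_0}v}^2 .
\]
\done

\subsection{Contracting Toward an Atom}

We now use Lemma~\ref{lem:cross} twice. The first use replaces a norming functional by an average of split ones. The second use finds the center of the contraction.

\begin{lemma}[Mild Contraction]\label{lem:contract}
If $\frk T\le r$, there is a unit product $y$ with
\[
\norm T_*\le r^{9/2}\norm{D_{y,\lambda_0}T}_* .
\]
\end{lemma}

\textit{Proof:} Assume $\norm T_*=1$. Write $T=\sum_ap_ax^a$ as a convex combination of unit products, and choose $G$ with $\norm G_\sigma=G(T)=1$.

For each $S$, Lemma~\ref{lem:cross} gives indices $a,b$ with $|G^S_{x^a,x^b}(T)|\ge r^{-3/2}$. Multiplying this functional by a phase, we obtain $F^S$, split along $S$, with $\|F^S\|_\sigma\le1$ and $F^S(T)\ge r^{-3/2}$. The average $H=\E_SF^S$ has $\norm H_\sigma\le1$ and $H(T)\ge r^{-3/2}$.

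Apply Lemma~\ref{lem:cross} to $H$ and average over $S$:
\[
\sum_{a,b}p_ap_b\,\E_S\abs{H^S_{x^a,x^b}(T)}^2\ge r^{-9}.
\]
So there is one pair of unit products $x,y$ for which the seminorm
\[
\nu(X):=\left(\E_S\abs{H^S_{x,y}(X)}^2\right)^{1/2}
\]
has $\nu(T)\ge r^{-9/2}$. Write $D=D_{y,\lambda_0}$. For a unit product $v$ we have $\abs{H(x_Sv_{S^c})}\le1$, so Lemma~\ref{lem:average} gives
\[
\nu(v)^2\le\E_S\abs{H(v_Sy_{S^c})}^2\le\norm{Dv}^2 .
\]
By homogeneity this holds for every product $v$. As $D^{-1}$ maps products to products, $\nu(D^{-1}w)\le1$ for every unit product $w$. Applying this to an optimal decomposition of $DT$ gives $\nu(T)\le\norm{DT}_*$. \done

The last lemma uses a standard random-partition decoupling \cite{dlPG}.

\begin{lemma}[Strong Contraction]\label{lem:finish}
Let $\frk T\le r$, $m=\min\{r,N\}$ and $\delta=1/(9\sqrt m)$. Then $\norm{D_{y,\delta}T}_*\le2\norm T$ for every unit product $y$.
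\end{lemma}

\textit{Proof:} Suppose first that $m=N$. Complete each $y_i$ to an orthonormal basis. The operator $D_{y,\delta}$ is diagonal in the resulting product basis, so Cauchy--Schwarz gives
\[
\norm{D_{y,\delta}T}_*\le\norm T\prod_i\left(1+(n_i-1)\delta^2\right)^{1/2}\le e^{N\delta^2/2}\norm T\le2\norm T .
\]

Now suppose that $m=r$. Splitting each mode as $\C y_i\oplus y_i^\perp$ splits a tensor into orthogonal components, indexed by the set of modes that lie in $y_i^\perp$. Let $T^{[k]}$ be the sum of the components of $T$ for which this set has size $k$. Then $D_{y,\delta}T=\sum_k\delta^kT^{[k]}$. We claim that
\begin{equation}\label{eq:level}
\big\|T^{[k]}\big\|_*\le\big(e^{3/2}\sqrt r\big)^k\norm T .
\end{equation}
Since $e^{3/2}<9/2$, the lemma follows by summing a geometric series. The claim is clear for $k=0$, so let $k\ge1$.

For nonempty $B\subseteq[d]$, let $\Pi_B$ be the orthogonal projection $w\mapsto w^{[1]}$ on $\bigotimes_{i\in B}\C^{n_i}$, and put $\Pi_\emptyset=0$. If $\norm w\le1$, then
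\[
\Pi_Bw=\sum_{i\in B}w_i\otimes\bigotimes_{j\in B\setminus\{i\}}y_j=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\phi}\bigotimes_{i\in B}\big(y_i+e^{\mathrm i\phi}w_i\big)\,d\phi
\]
for some $w_i\perp y_i$ with $\sum_i\norm{w_i}^2\le1$. Hence $\norm{\Pi_Bw}_*\le\prod_i(1+\norm{w_i}^2)^{1/2}\le\sqrt e$.

Assign each mode independently and uniformly to one of $k$ blocks $B_1,\dots,B_k$, and let $\Pi=\bigotimes_j\Pi_{B_j}$. This projection keeps a component exactly when its index set meets every block once. Such a set has size $k$, and a given set of size $k$ is kept with probability $k!/k^k\ge e^{-k}$. Thus
\[
\big\|T^{[k]}\big\|_*=\frac{k^k}{k!}\norm{\E\,\Pi T}_*\le e^k\,\E\norm{\Pi T}_* .
\]
Fix a partition with no empty block; otherwise $\Pi=0$. We have $T\in W_1\otimes\dots\otimes W_k$, where $W_j$ is the column space of $T_{B_j}$ and has dimension at most $r$. Expand $T$ in orthonormal bases of the $W_j$. There are at most $r^k$ coefficients, so their absolute values sum to at most $r^{k/2}\norm T$. By the previous paragraph, $\Pi$ sends each basis tensor to a tensor of nuclear norm at most $e^{k/2}$. Hence $\norm{\Pi T}_*\le(er)^{k/2}\norm T$, which proves \eqref{eq:level}. \done

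\textit{Proof of Theorem~\ref{thm:tensor}:} Let $\ell=\lceil31\ln(81m)\rceil\le32\ln(81m)$. Contractions do not raise $\frk$, so we may apply Lemma~\ref{lem:contract} $\ell$ times in succession. This gives
\[
\norm T_*\le r^{9\ell/2}\norm{(M_1\otimes\dots\otimes M_d)T}_* ,
\]
where each $M_i$ is a product of $\ell$ matrices with singular values $1,\lambda_0,\dots,\lambda_0$. The centers may differ from round to round.

Let $s_1\ge s_2$ be the two largest singular values of $M_i$, with $s_2=0$ if $n_i=1$. Then $s_1\le1$. The product $s_1s_2$ is the operator norm of the second exterior power, which is submultiplicative. So $s_2^2\le s_1s_2\le\lambda_0^\ell$. Using $\ln(16/15)\ge2/31$, we get
\[
s_2\le(15/16)^{\ell/4}\le e^{-\ell/62}\le\frac1{9\sqrt m}=\delta .
\]
Let $y_i$ be a top left singular vector of $M_i$. Then $M_i=(y_iy_i^*+\delta(I-y_iy_i^*))C_i$ with $\norm{C_i}_{\rm op}\le1$. The tensor $T'=(C_1\otimes\dots\otimes C_d)T$ has $\frk T'\le r$ and $\norm{T'}\le\norm T$. By Lemma~\ref{lem:finish},
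\[
\norm T_*\le r^{9\ell/2}\norm{D_{y,\delta}T'}_*\le2\,r^{144\ln(81m)}\norm T .
\]
\done

\subsection{Sharpness}

The logarithm in the exponent of Theorem~\ref{thm:tensor} is necessary. The example is the determinant, whose nuclear norm was computed by Derksen \cite{Der}.

\begin{proposition}\label{prop:det}
For every $n\ge4$ there is a nonzero tensor $T$ with $N=n^2$ and $\frk T\le r:=2^n$ such that $\norm T_*\ge r^{(\ln m)/6}\norm T$, where $m=\min\{r,N\}$.
\end{proposition}

\textit{Proof:} Let $T=\sum_\pi\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(n)}\in(\C^n)^{\otimes n}$. The columns of $T_S$ are antisymmetric, so $\rank T_S\le\binom n{\abs S}\le2^n$. By Hadamard's inequality, $G(v)=\det(v_1,\dots,v_n)$ has $\norm G_\sigma=1$. Also $G(T)=n!$ and $\norm T=\sqrt{n!}$. Since $m=n^2$,
\[
\norm T_*/\norm T\ge\sqrt{n!}\ge n^{n/4}\ge r^{(\ln m)/6}.
\]
\done

Complex atoms are necessary as well. On $(\R^2)^{\otimes d}$, the functional $G(v)=\operatorname{Im}\prod_j(v_{j,1}+\mathrm iv_{j,2})$ is bounded by $1$ on real unit products. The tensor $W=\frac{d}{dt}(e_1+te_2)^{\otimes d}\big|_{t=0}$ is a limit of tensors of real rank at most two, and it has $G(W)=d$ and $\norm W=\sqrt d$. So $\Psi_2\ge\sqrt d$ for real rank-one atoms. Table~\ref{tab} shows that admitting real parts of complex products removes this dependence on the order.

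\section{Discussion and Remarks}

We have shown that a linear rate of the kind proposed in \cite{Z} is available on every atomic set with finite $\Psi_{2r}$, and that the number of atoms need not grow with the accuracy. For complex tensors this number depends only on $\kappa$, $r$ and the precision of the oracles. Since $\theta_r\ge1/\Psi_r$, Theorem~\ref{thm:tensor} also bounds the sparse atomic condition number of \cite{Z} for these atoms.

The guarantees count atoms and oracle calls. They are not running times, and for tensors even an exact rank-one oracle is NP-hard \cite{HL}. The linear rate uses the pruning oracle; for the plain greedy algorithm we claim only \eqref{eq:plain}. We have not optimized the constant in Theorem~\ref{thm:tensor}, which improves on $r^{(d-1)/2}$ once $d$ exceeds a large multiple of $\log r$.

Two questions remain. Proposition~\ref{prop:det} has $N$ of order $\log^2r$. Thus, as a function of the flattening rank alone, the worst ratio of nuclear to Frobenius norm is located only between $r^{\Omega(\log\log r)}$ and $r^{O(\log r)}$. Secondly, that example concerns flattening rank, and we do not know whether $\Psi_r$ itself is polynomial in $r$. If it is, the computation in Proposition~\ref{prop:det} would show that the $n\times n$ determinant has tensor rank $n^{\Omega(n)}$.

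\appendix

\section{Failure of the Bound in Terms of $\theta_{2r}$}\label{app:counter}

\textit{Proof of Proposition~\ref{prop:counter}:} Let $e_0,\dots,e_5,w_1,\dots,w_t$ be an orthonormal basis, and let $0<\gamma\le1/20$. The atoms are the normalizations, with both signs, of
\[
e_1,\dots,e_5,\qquad h=e_1+\frac\gamma2(e_0+e_2+e_3+e_4+e_5),\qquad a_j=w_j+\gamma e_0\quad(1\le j\le t).
\]

Let $v\ne0$ be a combination of at most four of these vectors. Let $M$ be the largest absolute value of a coordinate of $v$ other than the $e_0$ coordinate $v_0$. The coefficient of each $a_j$ is at most $M$ in absolute value. If $h$ occurs with coefficient $c$, then one of $e_2,\dots,e_5$ does not occur, so $\abs c\gamma/2\le M$. Hence $\abs{v_0}\le(1+4\gamma)M\le1.2M$. At most eight other coordinates are nonzero, so $\norm v\le3.1M$. The atom given by the $e_i$ or $a_j$ that corresponds to a coordinate of size $M$ has inner product with $v$ of absolute value at least $(M-\gamma\abs{v_0})/\sqrt{1+\gamma^2}\ge0.9M$. Thus $\theta_4\ge1/4$.

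Let $f(x)=\ip{e_0,x}-\norm x^2/2$. The span of $e_1$ and $h$ contains $e_0+e_2+\dots+e_5$, so $g^*\ge1/10$. Suppose that the algorithm has selected $a_1,\dots,a_k$, where $0\le k<t$. The gradient is then
\[
y=c_k\Big(e_0-\gamma\sum_{j\le k}w_j\Big),\qquad c_k=\frac1{1+k\gamma^2}.
\]
Its inner product with a new normalized $a_j$ is $c_k\gamma/\sqrt{1+\gamma^2}$. With the normalized $h$ it is at most $c_k\gamma/2$, and with $e_1,\dots,e_5$ and the selected atoms it is zero. So \texttt{OMPSel} selects a new $a_j$.

The gain from adding a vector $a\notin\Span U$ is $\ip{y,a}^2/(2\dist(a,\Span U)^2)$. For $h$ this is at most $c_k^2\gamma^2/8$, because the distance is at least $1$. For a new $a_j$ it is at least $c_k^2\gamma^2/(2+2\gamma^2)$. So \texttt{PureGreedy} also selects a new $a_j$. After $t$ steps,
\[
g(U_t)=\frac{1-c_t}2\le\frac{t\gamma^2}2\le5t\gamma^2g^* ,
\]
and it remains to take $\gamma$ small. \done

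\section{Computing the Bounds in Table~\ref{tab}}\label{app:table}

\subsubsection*{The First Five Sets}
An element $v\in\Sigma_s$ of any of the first three families is a combination of at most $s$ orthogonal atoms. Cauchy--Schwarz then gives $\ip{y,v}\le\sqrt s\norm y_{(1)}\norm v$. For sign vectors, $\sqrt n\norm y_{(1)}$ is the $\ell^1$ norm of $y$. For orthogonal matrices it is the matrix nuclear norm. Both are at least $\norm y\ge\norm y_{(s)}$.

\subsubsection*{Complex and Symmetric Tensors}
The unit products are closed under multiplication by phases. So $\Sigma_s$ consists of the tensors of rank at most $s$, and
\[
\operatorname{Re}\ip{Y,T}\le\norm Y_{(1)}\norm T_*\le\Lambda(s)\norm Y_{(1)}\norm T
\]
by Theorem~\ref{thm:tensor}. Banach's theorem \cite{Ban,FL} states that a symmetric functional $G$ satisfies $\norm G_\sigma=\max_{\norm x=1}\abs{G(x^{\otimes d})}$. Hence for symmetric $Y$, the value of $\norm Y_{(1)}$ is the same for the atoms $x^{\otimes d}$ as for all unit products, and the same bound holds.

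\subsubsection*{Real Parts of Complex Products}
Here $\mathcal H=\R^{n_1}\otimes\dots\otimes\R^{n_d}$, and the atoms are the normalizations of the nonzero tensors $\operatorname{Re}x$, with $x$ a complex unit product. A tensor $T\in\Sigma_s$ has complex rank at most $2s$. Taking real parts in an optimal complex decomposition gives $T=\sum_ap_a\operatorname{Re}x^a$, with $\sum_ap_a\le\Lambda(2s)\norm T$ and $\norm{\operatorname{Re}x^a}\le1$. So $\Psi_s\le\Lambda(2s)$.

\subsubsection*{Gaussian Gabor Atoms}
The atoms are the unimodular multiples of all time-frequency shifts of the normalized standard Gaussian in $L^2(\R^n)$. The Bargmann transform \cite[Section 3.4]{Gro} is a unitary map onto the Fock space of entire functions on $\C^n$. After a rescaling of the variable, this space has reproducing kernel $k_w(z)=e^{z\cdot\bar w}$, and the atoms become the unimodular multiples of $e^{-\abs w^2/2}k_w$. Thus
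\[
\norm Y_{(1)}=\sup_z\abs{Y(z)}e^{-\abs z^2/2}\le\norm Y .
\]
For $v=\sum_{j\le s}\bar c_jk_{w_j}$, we must show that $|\sum_jc_jY(w_j)|\le\Lambda(s)\norm Y_{(1)}\norm v$. Polynomials are dense in the Fock space, so we may assume that $Y$ is a polynomial.

For $d>\deg Y$, let $G_d$ be the symmetric functional on $(\C^{1+n})^{\otimes d}$ determined by $G_d((x_0,x')^{\otimes d})=x_0^d\,Y(\sqrt d\,x'/x_0)$. Let $T_d=\sum_jc_j(1,w_j/\sqrt d)^{\otimes d}$. By Theorem~\ref{thm:tensor},
\[
\Big|\sum_jc_jY(w_j)\Big|=\abs{G_d(T_d)}\le\Lambda(s)\norm{G_d}_\sigma\norm{T_d}.
\]
As $d\to\infty$, we have $\norm{T_d}^2=\sum_{j,l}c_j\bar c_l(1+w_j\cdot\bar w_l/d)^d\to\norm v^2$. By Banach's theorem,
\[
\norm{G_d}_\sigma=\sup_z\abs{Y(z)}\big(1+\abs z^2/d\big)^{-d/2}.
\]
The functions under the supremum are continuous, vanish at infinity, and decrease pointwise to $\abs{Y(z)}e^{-\abs z^2/2}$. By Dini's theorem the convergence is uniform, so $\norm{G_d}_\sigma\to\norm Y_{(1)}$. Hence $\Psi_s\le\Lambda(s)$.

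\end{document}
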